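# Automatic Differentiation of Proximal Gradient Descent without Partial Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for the derivatives of proximal gradient descent rest on partial smoothness or path differentiability. We ask how much of this structure is needed. For a smooth, strongly convex loss and variable step sizes, we show that the derivative iterates converge in measure exactly when they lose no energy in the Hessian metric of the regularizer. Such a loss is impossible for ridge, group and spectral regularizers with *arbitrary* convex profiles. Their derivative iterates therefore converge in every $L^r$, $r<\infty$, without any regularity or non-degeneracy condition. The same holds for every convex regularizer in the plane when the parameter acts with rank two. For ridge regularizers we also prove a mean-square rate, and almost everywhere convergence under a Dini condition. Two counterexamples show that neither the Dini condition nor the rank condition can be dropped.

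## 1 Introduction

Given a parameter $u$ and step sizes $\alpha_k$, proximal gradient descent generates the iterates

$$x^{(k+1)}(u):=\operatorname{prox}_{\alpha_k\lambda(u)g}\big(x^{(k)}(u)-\alpha_k\nabla_xf(x^{(k)}(u),u)\big).\tag{PGD}$$

They approximate the solution $\psi(u)$ of

$$\min_{x\in\mathbb R^n}\ f(x,u)+\lambda(u)g(x),\tag{$\mathcal P$}$$

where $f$ is a smooth loss, $g$ is a convex regularizer and $\lambda(u)>0$ is its weight. Gradient methods for the bilevel problem $\min_u\ell(\psi(u),u)$ need $D\psi(u)$. *Automatic Differentiation* (AD), or *unrolling*, replaces it by $Dx^{(k)}(u)$.

When $f$ is strongly convex, $\psi$ and all $x^{(k)}$ are Lipschitz, whatever the convex function $g$ may be. Both derivatives thus exist at almost every parameter, and one can ask: *does convexity of $g$ alone make $Dx^{(k)}$ converge to $D\psi$, and in which sense?*

### 1.1 Convergence of Derivative Iterates

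For smooth contractions, the convergence of derivative iterates goes back to Gilbert [7]. Griewank et al. [9] and Beck [1] allowed the update to change with $k$. The transient growth of the derivative error is analysed in [13, 19]. These arguments compare the Jacobian of the update at the iterate with its Jacobian at the solution, and they need the difference to vanish.

### 1.2 Non-smooth Updates

For the Lasso, the comparison becomes possible once the support is identified [2]. Mehmood and Ochs extended this approach to partly smooth regularizers [11, 14]. In [15, Theorem 16], which prompted our question, they treat (PGD) with non-convergent step sizes. They show that the derivatives converge, and that they inherit a linear rate under further smoothness. *This requires a smooth active manifold and a non-degenerate solution, and a convex regularizer need not provide either.*

Bolte, Pauwels and Vaiter [4] proved almost everywhere convergence for contractive updates that are path differentiable [3], which includes the semi-algebraic ones. Grazzi, Pontil and Salzo [8] gave pointwise rates for piecewise smooth updates. *A proximal mapping need not be path differentiable, even on the real line.* We know of no earlier result on strong convergence of the derivatives beyond these classes.

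### 1.3 Contributions

We give up the comparison of Jacobians and integrate over the parameter instead. This leads to the following results.

1. For every convex $g$, we characterize convergence in measure of $Dx^{(k)}$ by one scalar inequality (Theorem 4).
2. We verify this inequality for a class that contains
$$\sum_ih_i(\langle a_i,x\rangle),\qquad\sum_bh_b(|x_b|),\qquad\operatorname{tr}h(X)$$
with arbitrary convex profiles (Theorem 8). For the first family we obtain a mean-square rate that holds across the kinks of the solution map (Theorem 9).
3. In the plane, we prove convergence for every convex regularizer under a rank condition on the parametrization (Theorem 11).
4. We construct a scalar problem whose derivative iterates converge in mean but diverge almost everywhere (Theorem 12). We also construct a partly smooth planar problem whose derivative error stays bounded away from zero (Theorem 13).

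### 1.4 Related Ideas beyond Optimization

Marcus and Mizel [12] showed that composition with a univariate Lipschitz function is continuous on Sobolev spaces, and Musina [16] showed that this fails in several variables. Our results reflect that dichotomy, although continuity of a single step does not give convergence of an iteration. We borrow three classical devices from the calculus of variations: passing from weak to strong convergence through an energy, bounding energy below by area, and the weak continuity of Jacobian determinants [17]. Sturm [20] observed that a measurable Riemannian metric need not be determined by its distance function, which is the phenomenon behind our notion of a shortcut. Theorem 12 is in the spirit of the almost everywhere divergence of small translates of a bounded function [5].

### 1.5 Notation

Parameters range over a bounded open box $\Omega\subset\mathbb R^p$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. Maps are *equi-Lipschitz* if they share a Lipschitz constant. A dot denotes the derivative of a curve. Constants $C,c>0$ do not depend on $k$.

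## 2 Differentiation with a Convex Regularizer

This section identifies the only way in which the derivative iterates can fail to converge in measure.

### 2.1 Problem Setting

**Assumption 2.1.**

(i) $f$ is $C^2$ near $\mathbb R^n\times\overline\Omega$, and $\mu I\preceq\nabla_x^2f\preceq LI$ with $\mu>0$.

(ii) $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, lower semi-continuous and convex.

(iii) $x^{(0)}:\Omega\to\mathbb R^n$ and $\lambda:\Omega\to\mathbb R$ are Lipschitz, and $\inf\lambda>0$.

(iv) The numbers $\alpha_k$ lie in $[\underline\alpha,\bar\alpha]\subset(0,2/L)$.

**Remark 1.** Strong convexity is more than the restricted positive definiteness used in [15], but here there is no manifold to restrict to. It may also come from a term $\frac\mu2|x|^2$ inside the proximal step. Moving that term into $f$ and replacing $\alpha_k$ by $\alpha_k/(1+\mu\alpha_k)$ leaves the iterates unchanged.

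Fix $q\in(0,1)$ with $q\ge\max(1-\underline\alpha\mu,\bar\alpha L-1)$. The optimality conditions of the proximal step and of $(\mathcal P)$ provide the subgradients

$$v^{(k+1)}:=\frac{x^{(k)}-x^{(k+1)}-\alpha_k\nabla_xf(x^{(k)},u)}{\alpha_k\lambda}\in\partial g(x^{(k+1)}),\qquad v^*:=-\frac{\nabla_xf(\psi,u)}{\lambda}\in\partial g(\psi).\tag{1}$$

**Lemma 2.** *Under Assumption 2.1, the maps $(x^{(k)},v^{(k)})$, $k\ge1$, are equi-Lipschitz, and*
$$\|x^{(k)}-\psi\|_\infty+\|v^{(k)}-v^*\|_\infty\le Cq^k.$$

*Proof.* See Appendix B.1.

**Remark 3.** At almost every $u$, all iterates are differentiable. The proximal step is locally Lipschitz, so it then has a directional derivative along each incoming tangent. Forward propagation of these derivatives returns $Dx^{(k)}(u)$. For separable $g$ and constant $\lambda$, an implementation may assign any finite slope to the scalar proximal mappings where they are not differentiable. By Lemma 15(ii), this affects only a null set of parameters.

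### 2.2 Automatic Differentiation

Let $\xi$ be a bounded measurable field of matrices with $p$ rows, whose columns are directions in parameter space. We define the *Hessian energies*

$$\mathcal E_k(\xi):=\int_\Omega\langle Dx^{(k)}\xi,Dv^{(k)}\xi\rangle,\qquad\mathcal E_*(\xi):=\int_\Omega\langle D\psi\,\xi,Dv^*\xi\rangle.$$

The integrands are non-negative because $\partial g$ is monotone. For smooth $g$, the number $\mathcal E_k(I)$ is the Dirichlet energy of $x^{(k)}$ in the metric $\nabla^2g$.

**Theorem 4 (Energy Criterion).** *Let Assumption 2.1 hold and set $C_0:=2\bar\alpha\|\lambda\|_\infty/(1-q^2)$. For every $\xi$,*

$$\limsup_k\|(Dx^{(k)}-D\psi)\xi\|_2^2\le C_0\limsup_k\big(\mathcal E_*(\xi)-\mathcal E_k(\xi)\big)_+.\tag{2}$$

*Moreover, the following are equivalent:*

*(i) $Dx^{(k)}\to D\psi$ in measure;*

*(ii) $Dx^{(k)}\to D\psi$ in $L^r(\Omega)$ for all $1\le r<\infty$;*

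*(iii) $\liminf_k\mathcal E_k(I)\ge\mathcal E_*(I)$.*

*Proof.* See Appendix B.2.

## 3 Differentiation without Partial Smoothness

By Theorem 4, convergence in measure fails only if maps arbitrarily close to $\psi$ have less Hessian energy by a fixed margin. We now exclude this for large classes of regularizers.

### 3.1 Regularizers without Shortcuts

**Definition 5.** A proper, lower semi-continuous, convex function $g$ has *no shortcuts* if the functional $(x,v)\mapsto\int_0^1\langle\dot x,\dot v\rangle$ is lower semi-continuous along uniformly convergent, equi-Lipschitz sequences of curves in $\operatorname{gph}\partial g$.

**Assumption 3.1 (Ridge Regularizer).** We have $g(x)=\sum_{i=1}^mh_i(\langle a_i,x\rangle)$, where each $h_i:\mathbb R\to\mathbb R\cup\{\infty\}$ is proper, lower semi-continuous and convex. Some $\bar x$ satisfies $\langle a_i,\bar x\rangle\in\operatorname{ri}\operatorname{dom}h_i$ for all $i$.

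The vectors $a_i$ may be linearly dependent, and each $h_i$ may have a dense set of kinks. Let $h_i''$ denote the almost everywhere derivative of the monotone function $h_i'$, and put

$$\theta_i(s):=\int_{\langle a_i,\bar x\rangle}^s\sqrt{h_i''},\qquad\Theta(x):=\big(\theta_i(\langle a_i,x\rangle)\big)_{i=1}^m.$$

The map $\Theta$ turns the Hessian energy into an ordinary Dirichlet energy.

**Lemma 6.** *Under Assumption 3.1, all pairs $(x,v),(x',v')\in\operatorname{gph}\partial g$ satisfy*

$$|\Theta(x')-\Theta(x)|^2\le\langle x'-x,v'-v\rangle.\tag{3}$$

*Along every Lipschitz curve $\tau\mapsto(x,v)$ in $\operatorname{gph}\partial g$, we have almost everywhere*

$$\langle\dot x,\dot v\rangle=\Big|\frac{d}{d\tau}\Theta(x)\Big|^2.\tag{4}$$

*Proof.* See Appendix C.1.

Following [3], a Lipschitz map $P$ is *path differentiable* if, along every absolutely continuous curve $w$ and at almost every time, $\frac d{d\tau}P(w)=M\dot w$ for all $M$ in the Clarke Jacobian $\partial^cP(w)$. Semi-algebraic Lipschitz maps have this property [3].

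**Proposition 7.** *The following functions have no shortcuts:*

*(i) every $g$ satisfying Assumption 3.1;*

*(ii) every convex $g$ whose proximal mapping is path differentiable;*

*(iii) conjugates and block-separable sums of functions without shortcuts;*

*(iv) $g(x)=\gamma(|x_1|,\dots,|x_m|)$, where the $x_b$ are disjoint blocks, and $\gamma$ has no shortcuts and is invariant under sign changes of its arguments;*

*(v) $g(X)=\gamma(\operatorname{eig}X)$ on symmetric matrices, where $\gamma$ has no shortcuts and is permutation invariant.*

*Proof.* See Appendix C.2.

### 3.2 Convergence and Rates

**Theorem 8 (Convergence).** *Let Assumption 2.1 hold and let $g$ have no shortcuts. Then $Dx^{(k)}\to D\psi$ in $L^r(\Omega)$ for all $1\le r<\infty$.*

*Proof.* See Appendix C.3.

In particular, for a $C^1$ upper objective $\ell$ and a random parameter with a density, the unrolled hypergradient converges in mean to the true one.

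For ridge regularizers, the speed is controlled by the regularity of the *solution*. Let $\Phi:=D(\psi,v^*,\Theta\circ\psi)$, extended by zero outside $\Omega$, and set

$$\omega(t):=t+\sup_{|h|\le t}\int_{\mathbb R^p}|\Phi(u+h)-\Phi(u)|\,du.$$

Since $\Phi$ is integrable, $\omega(t)\to0$ as $t\to0$.

**Theorem 9 (Rate).** *Let Assumptions 2.1 and 3.1 hold, and let the second derivatives of $f$ be locally Lipschitz. Then, for all $k$,*

$$\|Dx^{(k)}-D\psi\|_2^2\le C\,\omega(q^k).\tag{5}$$

*If the Dini condition $\int_0^1\omega(t)\,dt/t<\infty$ holds, then $Dx^{(k)}\to D\psi$ almost everywhere.*

*Proof.* See Appendix C.4.

**Remark 10.**

(i) If $\Phi$ has bounded variation, the bound is $Cq^k$. This covers the strongly convex Lasso with the response and the weight as parameters, because $\Theta=0$ and $\psi$ is piecewise affine. The box $\Omega$ may contain degenerate parameters.

(ii) This order is attained. Take $f=\frac12(x-u)^2$ on $\Omega=(-1,1)$, let $g$ be the indicator of $[0,\infty)$, and set $x^{(0)}=1$ and $\alpha_k=1-q$. Then $x^{(k)}=\max(0,u+q^k(1-u))$. The derivative error equals $1-q^k$ throughout $(-q^k,0)$.

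### 3.3 Arbitrary Regularizers in the Plane

On the line, every regularizer satisfies Assumption 3.1. In the plane, shortcuts exist, but the iterates cannot exploit them when the parameter acts with full rank.

**Theorem 11.** *Let Assumption 2.1 hold with $n=2$. Let $\Omega'$ be the set of $u$ at which the partial Jacobian $D_u(\lambda^{-1}\nabla_xf)(\psi(u),u)$ exists and has rank two. Then $Dx^{(k)}\to D\psi$ in $L^r(\Omega')$ for all $1\le r<\infty$.*

*Proof.* See Appendix C.5.

For instance, $\Omega'=\Omega$ if $\lambda=1$ and $f(x,u)=f_0(x)-\langle u,x\rangle$.

## 4 Counterexamples

Both examples satisfy Assumption 2.1 with $\lambda=\mu=L=1$ and $\alpha_k=\frac12$. The first shows that Theorem 8 cannot be upgraded to almost everywhere convergence.

**Theorem 12.** *Let $f(x,u)=\frac12(x-u)^2$, $\Omega=(\frac12,1)$ and $x^{(0)}=0$. There is a strongly convex $g:\mathbb R\to\mathbb R$ with Lipschitz derivative such that $Dx^{(k)}(u)$ has no limit for almost every $u$. It can be chosen with $\omega(t)=O(1/\log(1/t))$ as $t\to0$.*

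*Proof.* See Appendix D.1.

The second shows that Theorem 8 does not extend to all convex regularizers, and that Theorem 11 needs its rank condition.

**Theorem 13.** *Let $f(x,u)=\frac12|x-(u,0)|^2$ on $\mathbb R^2$, $\Omega=(0,1)$ and $x^{(0)}=(u/3,2)$. There are $c>0$ and a convex $g$, partly smooth relative to $\mathbb R\times\{0\}$, such that $\psi(u)=(u/3,0)$ and*

$$|Dx^{(k)}(u)-D\psi(u)|\ge c$$

*for all $k\ge1$ and all $u$ outside a countable set.*

*Proof.* See Appendix D.2.

**Remark 14.**

(i) The Dini condition is sharp on the scale $\log^{-s}(1/t)$. Every $s>1$ gives almost everywhere convergence, and $s=1$ does not.

(ii) In Theorem 12, the mean-square error is $O(1/k)$ by (5). It is not summable, since that would force almost everywhere convergence. The derivatives thus converge in mean without inheriting the linear rate of the iterates.

(iii) The problem in Theorem 13 is partly smooth and strongly convex, but its solutions are degenerate. The proof also applies to $x^{(0)}=(u/3,2\cdot4^{-K})$ for any $K\in\mathbb N$. Non-degeneracy therefore cannot be removed from [15, Theorem 16], even for convergence in measure along a subsequence.

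## 5 Conclusion

Convergence in mean of the derivatives of (PGD) is governed by the lower semi-continuity of the Hessian energy. This holds for ridge, group and spectral regularizers, however irregular their convex profiles are. Almost everywhere convergence needs additional regularity. We leave open whether Theorem 11 holds for $n\ge3$ under a rank-$n$ condition. Our arguments do not cover accelerated methods, or regularizers that depend on $u$ other than through their weight.

# Appendix

## A Preliminaries on Lipschitz Maps

The following facts are classical. We include short proofs in the forms that we need.

**Lemma 15.** *Let $w_k:\Omega\to\mathbb R^d$ be equi-Lipschitz and converge uniformly to $w$, and let $Z\in\mathbb R^{p\times d}$.*

*(i) $Dw_k\to Dw$ weakly-\* in $L^\infty$.*

*(ii) If $N\subset\mathbb R^d$ is a null set, then $\det(Dw\,Z)=0$ almost everywhere on $w^{-1}(N)$. This holds for every Lipschitz map $w$.*

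*(iii) If $d=2$ and $a:\mathbb R^2\to\mathbb R$ is bounded and Borel, then $a(w_k)\det(Dw_kZ)\to a(w)\det(Dw\,Z)$ weakly-\* in $L^\infty$.*

*Proof.* For (i), integrate by parts against $C_c^\infty(\Omega)$, which is dense in $L^1$. For (ii), we may assume that $Z$ has rank $d$. Apply the area formula [6] on the slices parallel to its range, and then Fubini's theorem.

For (iii), let $\partial_1,\partial_2$ be the derivatives along the columns of $Z$. Suppose first that $a$, $w$ and $w_k$ are smooth. Put $r=w_k-w$ and $y=w+tr$. Cramer's rule gives

$$\partial_t\big[a(y)\det(\partial_1y,\partial_2y)\big]=\partial_1\big[a(y)\det(r,\partial_2y)\big]+\partial_2\big[a(y)\det(\partial_1y,r)\big].$$

Integrating over $t\in[0,1]$ and against $\varphi\in C_c^\infty(\Omega)$ yields

$$\Big|\int\varphi\,\big[a(w_k)\det(Dw_kZ)-a(w)\det(Dw\,Z)\big]\Big|\le C\sup|a|\,\|D\varphi\|_1\|w_k-w\|_\infty.$$

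Here $C$ depends only on $Z$ and the Lipschitz bound. The estimate extends to Lipschitz maps by mollifying them. It then extends to bounded Borel $a$ by mollifying $a$, because the mollifications converge outside a null set and (ii) permits dominated convergence. Density of the test functions finishes the proof. ∎

**Lemma 16.** *Let the matrix field $\Phi\in L^1(\mathbb R^p)$ vanish outside $\Omega$, and let $\|\Phi(\cdot+h)-\Phi\|_{L^1(\mathbb R^p)}\le m$ for all $|h|\le\delta$. Then every Lipschitz map $r$ on $\Omega$ satisfies*

$$\Big|\int_\Omega\langle\Phi,Dr\rangle\Big|\le Cm\big(\operatorname{Lip}r+\|r\|_\infty/\delta\big),$$

*where $C$ depends only on the dimensions.*

*Proof.* Extend $r$ to $\mathbb R^p$ through the projection onto $\overline\Omega$. Let $\Phi_\delta$ be the mollification of $\Phi$ at scale $\delta$. Then $\|\Phi-\Phi_\delta\|_{L^1}\le m$. Also $\|D\Phi_\delta\|_{L^1}\le Cm/\delta$, because the gradient of the kernel has mean zero. Estimate the term with $\Phi-\Phi_\delta$ directly, and integrate the term with $\Phi_\delta$ by parts. ∎

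## B Proofs of Section 2

### B.1 Proof of Lemma 2

For fixed $u$, each update is a $q$-contraction that fixes $\psi(u)$. Hence $|x^{(k)}-\psi|\le q^k|x^{(0)}-\psi|$ and $|x^{(0)}-\psi|\le|x^{(0)}-x^{(1)}|/(1-q)$. The last quantity is bounded on $\Omega$, because $(z,t)\mapsto\operatorname{prox}_{tg}(z)$ is continuous for $t>0$. With (1), this gives the uniform estimate. All iterates thus lie in a ball, on which $\nabla_xf$ is Lipschitz in $u$.

Let $\Delta$ denote the increment from $u$ to $u'$. By (1),

$$\Delta x^{(k+1)}+\alpha_k\lambda(u)\Delta v^{(k+1)}=\Delta\big[x^{(k)}-\alpha_k\nabla_xf(x^{(k)},\cdot)\big]-\alpha_kv^{(k+1)}(u')\Delta\lambda.$$

By monotonicity, the left side has norm at least $|\Delta x^{(k+1)}|$. Therefore $|\Delta x^{(k+1)}|\le q|\Delta x^{(k)}|+C|u'-u|$. So the $x^{(k)}$ are equi-Lipschitz, and by (1) so are the $v^{(k)}$. ∎

### B.2 Proof of Theorem 4

Set $E_k:=Dx^{(k)}-D\psi$ and $G_k:=Dv^{(k)}-Dv^*$. By Lemmas 2 and 15(i), both are uniformly bounded and tend to zero weakly-\*. From (1),

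$$x^{(k+1)}-\psi+\alpha_k\lambda(v^{(k+1)}-v^*)=x^{(k)}-\psi-\alpha_k\big(\nabla_xf(x^{(k)},u)-\nabla_xf(\psi,u)\big).$$

Differentiating gives, almost everywhere,

$$E_{k+1}+\alpha_k\lambda G_{k+1}=\big(I-\alpha_k\nabla_x^2f(x^{(k)},u)\big)E_k+R_k,\tag{6}$$

where

$$\begin{aligned}-R_k/\alpha_k={}&\big(\nabla_x^2f(x^{(k)},u)-\nabla_x^2f(\psi,u)\big)D\psi\\&+D_u\nabla_xf(x^{(k)},u)-D_u\nabla_xf(\psi,u)+(v^{(k+1)}-v^*)D\lambda.\end{aligned}$$

Uniform continuity on compact sets gives $\|R_k\|_\infty\to0$. If the second derivatives of $f$ are locally Lipschitz, then $\|R_k\|_\infty\le Cq^k$.

Multiply (6) by $\xi$ on the right, take squared norms, and drop the term $\alpha_k^2\lambda^2|G_{k+1}\xi|^2$. This yields

$$|E_{k+1}\xi|^2+2\alpha_k\lambda\langle E_{k+1}\xi,G_{k+1}\xi\rangle\le q^2|E_k\xi|^2+C\|R_k\|_\infty.$$

The inner product has no pointwise sign, but its integral can be expanded as

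$$\int\langle E_k\xi,G_k\xi\rangle=\mathcal E_k(\xi)-\mathcal E_*(\xi)-\rho_k,\qquad\rho_k:=\int\big(\langle E_k\xi,Dv^*\xi\rangle+\langle D\psi\,\xi,G_k\xi\rangle\big).$$

Weak convergence gives $\rho_k\to0$. Divide the pointwise inequality by $\lambda$ and integrate. With $d_k:=\int|E_k\xi|^2/\lambda$, we obtain

$$d_{k+1}\le q^2d_k+2\alpha_k\big(\mathcal E_*(\xi)-\mathcal E_{k+1}(\xi)+\rho_{k+1}\big)+C\|R_k\|_\infty.\tag{7}$$

Since $(d_k)$ is bounded, taking the upper limit proves (2).

Statements (i) and (ii) are both equivalent to $\|E_k\|_2\to0$, because $E_k$ is uniformly bounded. By (2) with $\xi=I$, they follow from (iii). Conversely, (6) gives

$$\limsup_k\|G_k\xi\|_2\le C_1\limsup_k\|E_k\xi\|_2,\qquad C_1:=\frac{2}{\underline\alpha\inf\lambda}.\tag{8}$$

So (ii) implies $\|G_k\|_2\to0$, and hence $\mathcal E_k(I)\to\mathcal E_*(I)$. ∎

## C Proofs of Section 3

### C.1 Proof of Lemma 6

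Write $s_i=\langle a_i,x\rangle$. By the relative interior condition, each $v\in\partial g(x)$ has the form $\sum_it_ia_i$ with $t_i\in\partial h_i(s_i)$ [18, Theorems 23.8 and 23.9]. Monotonicity gives $|\int_{s_i}^{s_i'}h_i''|\le|t_i'-t_i|$. The Cauchy–Schwarz inequality then yields

$$(\theta_i(s_i')-\theta_i(s_i))^2\le(s_i'-s_i)(t_i'-t_i).$$

Summing over $i$ proves (3). In particular, $\Theta\circ x$ is Lipschitz along the curves in question, and "$\ge$" holds in (4).

For the reverse inequality, apply Lebesgue's differentiation theorem to $\theta_i$ and to the one-sided derivatives of $h_i$. It provides a null set $N_i$ such that, for $s\in\operatorname{dom}\partial h_i\setminus N_i$,

$$\theta_i'(s)=\sqrt{h_i''(s)},\qquad\sup_{t'\in\partial h_i(s')}|t'-h_i'(s)-h_i''(s)(s'-s)|=o(|s'-s|).$$

Along the curve, choose the multipliers $t_i(\tau)$ arbitrarily, and let $J(\tau):=\{i:s_i(\tau)\in N_i\}$. For almost every $\tau$, the curves $x$, $v$ and $\Theta\circ x$ are differentiable, and Lemma 15(ii) gives $\dot s_i=0$ for all $i\in J(\tau)$. Fix such a $\tau$.

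For $i\notin J$, the multiplier $t_i$ is differentiable at $\tau$ with derivative $h_i''(s_i)\dot s_i$. Passing to the limit in difference quotients shows that

$$\dot v-\sum_{i\notin J}h_i''(s_i)\dot s_ia_i\in\operatorname{span}\{a_i:i\in J\}.$$

This span is orthogonal to $\dot x$. Consequently,

$$\langle\dot x,\dot v\rangle=\sum_{i\notin J}h_i''(s_i)\dot s_i^2=\sum_{i\notin J}\Big(\frac d{d\tau}\theta_i(s_i)\Big)^2\le\Big|\frac d{d\tau}\Theta(x)\Big|^2.\qquad∎$$

### C.2 Proof of Proposition 7

Let $(x^k,v^k)\to(x,v)$ be curves as in Definition 5.

(i) By (3), the curves $\Theta\circ x^k$ are equi-Lipschitz and converge uniformly to $\Theta\circ x$. The claim follows from (4) and the weak lower semi-continuity of the $L^2$ norm.

(ii) Let $P=\operatorname{prox}_g$, $w^k=x^k+v^k$ and $w=x+v$, so that $x^k=P(w^k)$ and $x=P(w)$. Every element of $\partial^cP$ is symmetric and lies between $0$ and $I$. At a time where all chain rules hold, choose $M_k\in\partial^cP(w^k)$. All cluster points of $(M_k)$ lie in $\partial^cP(w)$, so $M_k\dot w\to\dot x$. With $\zeta_k=\dot w^k-\dot w$, it follows that

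$$\dot x^k-\dot x=M_k\zeta_k+o(1),\qquad\dot v^k-\dot v=(I-M_k)\zeta_k+o(1).$$

Since $M_k(I-M_k)\succeq0$ and the integrands are uniformly bounded, Fatou's lemma gives $\liminf_k\int\langle\dot x^k-\dot x,\dot v^k-\dot v\rangle\ge0$. Expand the product and use weak convergence.

(iii) Conjugation exchanges $x$ and $v$. For a block-separable sum, the energies add.

For the last two items we use the following observation. Let $O$ be open. Suppose that, on each compact subinterval of $O$ and for large $k$, the maps $A^k$ converge uniformly to a continuous map $A$, and the maps $y^k$ are equi-Lipschitz and converge uniformly to $y$. Then $A^k\dot y^k\to A\dot y$ weakly on these intervals. Exhausting $O$ by finite unions of them gives

$$\int_O|A\dot y|^2\le\liminf_k\int|A^k\dot y^k|^2,\tag{9}$$

where each integral on the right is taken over the set on which its integrand is defined.

(iv) Put $r_b=|x_b|$ and $t_b=|v_b|$. Since $g^*(v)=\gamma^*(t)$, Fenchel's equality gives $t\in\partial\gamma(r)$ and $\langle x_b,v_b\rangle=r_bt_b$. On the open set $O_b=\{r_b+t_b>0\}$, we thus have $x_b=r_be_b$ and $v_b=t_be_b$ with $e_b=(x_b+v_b)/(r_b+t_b)$. Almost everywhere outside $O_b$, the derivatives of $x_b,v_b,r_b,t_b$ vanish. Hence

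$$\langle\dot x,\dot v\rangle=\langle\dot r,\dot t\rangle+\sum_b1_{O_b}\,r_bt_b|\dot e_b|^2.$$

The same identity holds for each $(x^k,v^k)$. The integral of the first term is lower semi-continuous by hypothesis, and the others are by (9).

(v) Let $(X,V)$ be a curve of $m\times m$ matrices in $\operatorname{gph}\partial g$. Their decreasingly ordered eigenvalues $r,t$ are Lipschitz functions of the matrices. By Lewis' theorem [10], $t\in\partial\gamma(r)$, and $X,V$ have a simultaneous ordered spectral decomposition.

Put $a_l=r_l-r_{l+1}\ge0$ and $b_l=t_l-t_{l+1}\ge0$. On $O_l=\{a_l+b_l>0\}$, let $\Pi_l$ be the spectral projector of $X+V$ for its $l$ largest eigenvalues. It depends smoothly on $X+V$ while that gap is positive. Summing over the indices with $\tau\in O_l$, we have

$$X=r_mI+\sum_la_l\Pi_l,\qquad V=t_mI+\sum_lb_l\Pi_l.$$

Almost every time is a density point of the set of times with the same index set. We may therefore differentiate these formulas along that set.

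The identity $\dot\Pi_l=\dot\Pi_l\Pi_l+\Pi_l\dot\Pi_l$ shows that $\dot\Pi_l$ is orthogonal to all matrices commuting with $\Pi_l$. For $l\le j$, differentiating $\Pi_j\Pi_l=\Pi_l$ gives $\dot\Pi_j\Pi_l=(I-\Pi_j)\dot\Pi_l$. Thus

$$\langle\dot\Pi_l,\dot\Pi_j\rangle=2\operatorname{tr}(\dot\Pi_l\dot\Pi_j\Pi_l)=2|(I-\Pi_j)\dot\Pi_l|^2.$$

Altogether, almost everywhere,

$$\langle\dot X,\dot V\rangle=\langle\dot r,\dot t\rangle+2\sum_{l,j}1_{O_l\cap O_j}\,a_lb_j\big|(I-\Pi_{\max(l,j)})\dot\Pi_{\min(l,j)}\big|^2.$$

We conclude as in (iv). ∎

### C.3 Proof of Theorem 8

We have $\mathcal E_k(I)=\sum_{j=1}^p\int_\Omega\langle\partial_jx^{(k)},\partial_jv^{(k)}\rangle$, with non-negative integrands. By Lemma 2, Definition 5 applies on every segment of $\Omega$ parallel to the $j$-th axis. Fubini's theorem and Fatou's lemma give $\liminf_k\mathcal E_k(I)\ge\mathcal E_*(I)$. Now apply Theorem 4. ∎

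### C.4 Proof of Theorem 9

Take $\xi=I$, and set $\Theta_k=\Theta\circ x^{(k)}$ and $\Theta_*=\Theta\circ\psi$. By (3) and Lemma 2, these maps are equi-Lipschitz and $\|\Theta_k-\Theta_*\|_\infty\le Cq^k$. Applying (4) on coordinate lines gives

$$\mathcal E_*(I)-\mathcal E_k(I)=\|D\Theta_*\|_2^2-\|D\Theta_k\|_2^2\le2\int\langle D\Theta_*,D(\Theta_*-\Theta_k)\rangle.$$

Lemma 16 with $\delta=q^k$ bounds both the right side and $|\rho_k|$ by $C\omega(q^k)$. Since also $\|R_k\|_\infty\le Cq^k$, inequality (7) becomes

$$d_{k+1}\le q^2d_k+C\omega(q^k).$$

The function $\omega$ is non-decreasing and subadditive, so $\omega(q^j)\le2q^{j-k}\omega(q^k)$ for $j\le k$. Therefore

$$d_k\le q^{2k}d_0+2Cq^{-2}\omega(q^k)\sum_{j<k}q^{k-j}\le C'\omega(q^k),$$

which proves (5). The Dini condition implies $\sum_k\omega(q^k)<\infty$. Then $\sum_k|E_k|^2$ is integrable, and hence finite almost everywhere. ∎

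### C.5 Proof of Theorem 11

Put $P=\operatorname{prox}_g$, $w_k=x^{(k)}+v^{(k)}$ and $w_*=\psi+v^*$. Then $x^{(k)}=P(w_k)$ and $\psi=P(w_*)$.

If $Dw_*\zeta=0$, monotonicity forces $D\psi\,\zeta=Dv^*\zeta=0$. Differentiating the definition of $v^*$ then gives $D_u(\lambda^{-1}\nabla_xf)\zeta=0$. So $Dw_*$ has rank two almost everywhere on $\Omega'$.

Fix $\varepsilon>0$ with $\varepsilon C_0(1+C_1)^2<1$. Let $\Gamma:=DP(I-DP)+\varepsilon I$ where $P$ is differentiable, and $\Gamma:=\varepsilon I$ elsewhere. This is a bounded Borel field of symmetric matrices with $\Gamma\succeq\varepsilon I$. Set $a:=\sqrt{\det\Gamma}$. For $Z\in\mathbb Q^{p\times2}$ and rational $\delta>0$, define

$$U:=\{|\det(Dw_*Z)|\ge\delta\},\qquad T:=(Dw_*Z)^{-1}\Gamma(w_*)^{-1/2}\ \text{ on }U.$$

Put $T:=0$ outside $U$ and $\xi:=ZT$, which is bounded. We claim that, almost everywhere,

$$\langle Dx^{(k)}\xi,Dv^{(k)}\xi\rangle+\varepsilon|Dw_k\xi|^2\ge2a(w_k)\det(Dw_kZ)\det T.\tag{10}$$

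Where $\det(Dw_kZ)=0$, this follows from monotonicity. Almost everywhere else, $P$ is differentiable at $w_k(u)$ by Lemma 15(ii). The left side then equals $|M|^2$ with $M=\Gamma(w_k)^{1/2}Dw_k\xi$, and (10) is the inequality $|M|^2\ge2\det M$ for $2\times2$ matrices.

For the limit maps we have $M=I$ on $U$, so equality holds in (10). Integrating (10) and applying Lemma 15(iii) therefore yields

$$\liminf_k\big(\mathcal E_k(\xi)+\varepsilon\|Dw_k\xi\|_2^2\big)\ge\mathcal E_*(\xi)+\varepsilon\|Dw_*\xi\|_2^2.$$

By weak convergence, $\|Dw_k\xi\|_2^2-\|Dw_*\xi\|_2^2=\|(E_k+G_k)\xi\|_2^2+o(1)$. Let $d:=\limsup_k\|E_k\xi\|_2^2$. From (2) and (8),

$$d\le C_0\,\varepsilon\limsup_k\|(E_k+G_k)\xi\|_2^2\le\varepsilon C_0(1+C_1)^2d.$$

Hence $d=0$. Since $T^{-1}$ is bounded on $U$, we get $E_kZ\to0$ in $L^2(U)$.

Wherever $Dw_*$ has rank two, there are finitely many rational matrices $Z$ with $Dw_*Z$ invertible whose columns together span $\mathbb R^p$. Up to a null set, $\Omega'$ is thus covered by countably many finite intersections of sets $U$, on each of which $E_k\to0$ in $L^2$. The uniform bound on $E_k$ completes the proof. ∎

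## D Proofs of Section 4

### D.1 Proof of Theorem 12

*Construction.* Attach independent signs $\epsilon_J$ to the half-open dyadic intervals $J\subset[0,1)$ of length $2^{-j}$, $j\ge1$, with $\mathbb P(\epsilon_J=-1)=1/(4j^2)$. Let $\epsilon(s):=\prod_{J\ni s}\epsilon_J$ if finitely many factors are negative, and $\epsilon(s):=1$ otherwise. Define

$$Q(z):=\int_0^z\Big(\frac12+\frac{\epsilon(s)}4\Big)ds,\qquad g'(x):=2\big(Q^{-1}(x)-x\big).$$

Then $g''\in\{2/3,6\}$ almost everywhere, and $Q=\operatorname{prox}_{g/2}$. With $z_k:=(x^{(k)}+u)/2$ and $z_{-1}:=0$, the iteration reads $z_k=(Q(z_{k-1})+u)/2$. The slopes of $Q$ lie in $[\frac14,\frac34]$, so induction gives

$$0<z_k<1,\qquad z_k-z_{k-1}>2^{-3k-2}.\tag{11}$$

*The signs keep changing.* Fix $u$, $k\ge1$ and a dyadic interval $J$ of length $2^{-3k-2}$. If $z_k\in J$, then $z_{k-1}<\inf J$ by (11). Changing the signs of $J$ and its subintervals then alters neither $z_0,\dots,z_k$ nor $\epsilon(z_0),\dots,\epsilon(z_{k-1})$. The event $\{z_k\in J\}$, and these values on it, are therefore determined by the remaining signs.

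Condition on the remaining signs. On this event, $\epsilon(z_k)$ is almost surely a known sign times a product of independent signs, one for each $j\ge3k+2$. That product is negative with probability

$$\pi_k=\frac12\Big(1-\prod_{j\ge3k+2}\Big(1-\frac1{2j^2}\Big)\Big)\in\Big[\frac ck,\frac12\Big].$$

Summing over $J$, we obtain

$$\mathbb P\big(\epsilon(z_k)\ne\epsilon(z_{k-1})\mid\epsilon(z_0),\dots,\epsilon(z_{k-1})\big)\ge\pi_k.$$

Since $\sum_k\pi_k=\infty$, the sequence $\epsilon(z_k)$ is eventually constant with probability zero. By Fubini's theorem, almost every realization has infinitely many sign changes for almost every $u$.

*Divergence.* Each $x^{(k)}$ is non-decreasing in $u$, so $Dz_k\ge\frac12$. Preimages of null sets under $z_k$ are therefore null, and for almost every $u$,

$$Dx^{(k+1)}=\Big(\frac12+\frac{\epsilon(z_k)}4\Big)\frac{Dx^{(k)}+1}2\qquad\text{for all }k.$$

Convergence of $Dx^{(k)}(u)\ge0$ would force convergence of $\epsilon(z_k)$, which we have excluded.

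*The modulus.* Let $N_j$ be the number of intervals of length $2^{-j}$ with negative sign. By Chebyshev's inequality, $N_j$ exceeds twice its mean with probability at most $4j^22^{-j}$. By the Borel–Cantelli lemma, we may fix a realization as above that also satisfies $N_j\le C2^j/j^2$ for all $j$. Almost every point then lies in finitely many negative intervals.

The limit $z_*(u)$ solves $2z_*-Q(z_*)=u$, so it is increasing and bi-Lipschitz. On $\Omega$,

$$\Phi=\frac{(1,\,g''(\psi),\,\sqrt{g''(\psi)})}{1+g''(\psi)}$$

is almost everywhere a function of $\epsilon(z_*)$. Up to null sets, $\Phi(u+h)\ne\Phi(u)$ thus requires that $\Omega$, or the preimage under $z_*$ of a negative interval, contains exactly one of $u$ and $u+h$. Therefore

$$\omega(t)\le Ct+C\sum_jN_j\min(t,2^{-j})\le Ct+C\sum_j\frac{\min(2^jt,1)}{j^2}=O\Big(\frac1{\log(1/t)}\Big).\qquad∎$$

### D.2 Proof of Theorem 13

*Construction.* Let $\sigma$ be a periodic $C^{1,1}$ function with $\sigma''=\operatorname{sign}\cos$. Let $\chi\in C_c^\infty((\frac12,2))$ equal one near $1$. Define

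$$\phi(s,t):=\sum_{k\ge0}16^{-k}\sigma(4^ks)\chi(4^kt).$$

The summands have disjoint supports and a common bound $M\ge1$ on their Hessians. The series converges in $C^1$, so $\nabla\phi$ is $M$-Lipschitz. It vanishes for $t\le0$.

Put $\eta:=1/(4M)$ and $H(z):=\frac14|z|^2+\eta\phi(z)$. The Hessian of $H$ lies between $\frac14I$ and $\frac34I$ almost everywhere. Hence $g_0:=2H^*-|\cdot|^2$ is convex and $C^{1,1}$, with $\operatorname{prox}_{g_0/2}=\nabla H$. Moreover, $\nabla g_0(x)=2x$ for $x_2\le0$.

Let $g$ be the sum of $g_0$ and the indicator of $\{x_2\ge0\}$. On the line $x_2=0$, it equals $x_1^2$, and

$$\partial g(x)=\{2x_1\}\times(-\infty,0].$$

This set varies continuously along the line, and its affine hull is parallel to the normal space. So $g$ is partly smooth relative to the line. The optimality condition gives $\psi(u)=(u/3,0)$, with $v^*$ on the relative boundary of $\partial g(\psi)$.

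*The iterates.* Suppose that $x_2^{(k)}=2\cdot4^{-k}$, as is the case for $k=0$. The gradient step produces $(s_k,4^{-k})$ with $s_k=(x_1^{(k)}+u)/2$, and

$$\nabla H(s_k,4^{-k})=\Big(\frac{s_k}2+\eta\,4^{-k}\sigma'(4^ks_k),\ 2\cdot4^{-k-1}\Big).$$

This point is feasible, so it equals $x^{(k+1)}$, and the induction continues. Each $s_k$ is strictly increasing and piecewise affine in $u$. Outside a countable set of parameters, we therefore have for all $k$

$$Dx_1^{(k+1)}=\Big(\frac12\pm\eta\Big)\frac{Dx_1^{(k)}+1}2,$$

with a sign that depends on $k$ and $u$. The error $e_k:=Dx_1^{(k)}-\frac13$ satisfies $e_0=0$ and

$$e_{k+1}=\Big(\frac14\pm\frac\eta2\Big)e_k\pm\frac{2\eta}3.$$

Since $\eta\le\frac14$, the first factor lies in $(0,\frac38]$. Induction gives $|e_k|\le\frac{16}{15}\eta$. For every $k\ge0$, it follows that

$$|e_{k+1}|\ge\frac{2\eta}3-\frac38\cdot\frac{16\eta}{15}=\frac{4\eta}{15}.\qquad∎$$
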